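# Equilibrium Problems with a Smooth Improving Contraction: Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in $\mathbb R^n$ whose objective is convex in the second variable and has a Lipschitz gradient-restriction. The Minty inequality behind Antipin's convergence theorem is weakened: its fixed comparison point is replaced by an unknown contraction of $\mathbb R^n$ with $\nu$-Hölder derivative. Given bounds on the constants, a multilevel prediction method converges to an equilibrium. It reaches relative residual $n^{-t}$ within $(n^2\sqrt t)^{(1+o(1))\log_{1+\nu}t}$ operator evaluations as $t\to\infty$. For any positive contraction and Hölder constants, and $n\ge(\ln t)^4$, every randomized method needs $(n\sqrt t)^{(1-o(1))\log_{1+\nu}t}$ evaluations in the worst case. Thus the oracle complexity is quasi-polynomial, but not polynomial, in the dimension and the number of digits of accuracy.

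**Key words:** equilibrium problem, prediction method, Minty condition, contraction, oracle complexity

## 1. Statement of problem

We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}.\tag{1}$$

Throughout, $n\ge2$, the set $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\Phi$ is convex and differentiable in $w$. The gradient-restriction $F(v)=\nabla_w\Phi(v,w)|_{w=v}$ is Lipschitz on $\Omega$ with constant $L>0$. We write $\pi$ for the projection onto $\Omega$ and $N_\Omega$ for the normal cone, and put $T(v)=F(v)+N_\Omega(v)$.

Problem (1) is equivalent to $0\in T(v^*)$. We call $v\in\Omega$ an *$\varepsilon$-solution* if its residual $\operatorname{dist}(0,T(v))$ is at most $\varepsilon$. By convexity, such a point satisfies
$$\Phi(v,v)\le\Phi(v,w)+\varepsilon|w-v|\qquad\forall w\in\Omega .$$

Antipin [3, Theorem 2] proved that the prediction, or extragradient [11], method

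$$u=\pi(v-\alpha F(v)),\qquad v^+=\pi(v-\alpha F(u))\tag{2}$$

converges for $0<\alpha<1/(\sqrt2L)$ if the problem has a saddle-point potential. That hypothesis is used through its consequence [3, (61)], the Minty inequality

$$\langle F(v),v-v^*\rangle\ge0\qquad\forall v\in\Omega.\tag{3}$$

Later work developed this result in three directions.

- A single point $v^*$ satisfying (3) suffices for the convergence of a modified projection method [17]. Extragradient methods find an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps [7].
- Inequality (3) can be relaxed to the weak Minty condition [8]: for some solution $v^*$, one has $\langle\xi,v-v^*\rangle\ge-\rho|\xi|^2$ whenever $\xi\in T(v)$. Alacaoglu, Kim and Wright [1] cover $\rho L<1$ with $\widetilde O(\varepsilon^{-2})$ evaluations.
- Under (3), Anagnostides, Farina, Sandholm and Zhang [2] obtained complexity polynomial in $n$ and $\ln(1/\varepsilon)$. See [16] for Minty inclusions.

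All these results compare every $v$ with one point $v^*$. We let the comparison point be an unknown smooth contraction $\varphi(v)$, so the unknown object has infinitely many parameters. Method (2) can then fail. We construct a method that still converges (Theorem 1) and uses a quasi-polynomial number of evaluations (Theorem 2). Theorem 3 shows that the logarithm of this number is optimal within a factor $2+o(1)$ in a wide range of dimensions. In particular, the polynomial bound of [2] does not extend to this class.

We count evaluations of $F$ and projections. No claim is made about bit complexity.

## 2. Improving contractions

DEFINITION 1. *A map $\varphi:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant $\theta<1$ is an improving contraction for* (1)*, with defect $\rho\ge0$, if*

$$\langle\xi,v-\varphi(v)\rangle\ge-\rho|\xi|^2\qquad\forall v\in\Omega,\ \ \xi\in T(v).\tag{4}$$

The basic case is $\varphi(\Omega)\subseteq\Omega$ and $\langle F(v),v-\varphi(v)\rangle\ge0$ on $\Omega$. Then (4) holds with $\rho=0$, by the definition of the normal cone. By convexity, the condition on $F$ follows from
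$$\Phi(v,\varphi(v))\le\Phi(v,v)\qquad\forall v\in\Omega .$$
This says that the reply $\varphi(v)$ is never worse than staying at $v$. Comparison with a deviation map is a standard idea in the theory of regret and correlated equilibria [4, 9, 18], where one computes a distribution. Here we compute a point.

Our hypothesis is the following.

**(A)** *There is a differentiable improving contraction $\varphi$ with $\rho L<1-\theta$ and*

$$\|\varphi'(x)-\varphi'(y)\|\le H|x-y|^\nu\qquad\forall x,y\in\mathbb R^n,\tag{5}$$

*where $0<\nu\le1$. The numbers $L,\theta,\rho,H,\nu$, a point $v^0$ and a number $D>|v^0-\varphi(v^0)|$ are given.*

Here $\|\cdot\|$ is the operator norm. The method cannot evaluate $\varphi$, and $F$ need not be differentiable.

EXAMPLE 1. Take $\varphi\equiv v^*$, so that $\theta=H=0$. Then (A) is the weak Minty condition in the whole range $\rho L<1$. It therefore covers (3) and the problems of [3, Theorem 2].

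EXAMPLE 2. Let $\Omega=\mathbb R^n$, and let $B$ be strongly monotone and Lipschitz, with Hölder derivative. For small $c>0$ the map $\varphi(v)=v-cB(v)$ is a contraction. It is improving, with $\rho=0$, for every Lipschitz operator of either form
$$F(v)=K(v)B(v),\qquad F(v)=M(B(v)).$$
Here each matrix $K(v)$ is positive semidefinite plus anti-symmetric, and $M$ is monotone with $M(0)=0$. The factors need not be known.

EXAMPLE 3. Identify $\Omega=\mathbb R^2$ with $\mathbb C$, and put
$$F(v)=\min\{|v|,1\}(\mathrm i-1)v,\qquad \Phi(v,w)=\langle F(v),w\rangle,\qquad L=2\sqrt2 .$$
The contraction $\varphi(v)=(1-\mathrm i)v/2$ satisfies $\langle F(v),v-\varphi(v)\rangle=0$, so (A) holds. The only solution is $0$. Near it, $\langle F(v),v\rangle=-|v|^3$ and $|F(v)|^2=2|v|^4$. Hence the weak Minty condition fails for every $\rho$.

For $0<\alpha\le1/L$, method (2) gives $v^+=v\,(1+\alpha(1-\mathrm i)|v|+O(|v|^2))$. Thus $|v^+|>|v|$ for small $v\ne0$. Also $|v^+|\ge|v|/4$ for all $v$, because $|F(v)|\le L|v|/2$. From every nonzero starting point, the iterates therefore stay bounded away from the solution.

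## 3. Prediction step

Assume (A), and put $G(x)=x-\varphi(x)$ and $\mu=1-\theta$. Then

$$\langle G(x)-G(y),x-y\rangle\ge\mu|x-y|^2,\qquad |G(x)-G(y)|\le2|x-y|.\tag{6}$$

Fix $\alpha$ with $\rho/\mu<\alpha<1/L$. Put $\kappa=(\mu-\rho/\alpha)/2\in(0,1/2]$, and let $i_0$ be the least positive integer with $(\alpha L)^{i_0}\le\kappa/8$. For $x\in\mathbb R^n$ compute
$$u_0=\pi(x),\qquad u_{i+1}=\pi(x-\alpha F(u_i)),\quad 0\le i\le i_0,$$
and set

$$u(x)=u_{i_0+1},\qquad d(x)=x-u_{i_0+1}+\alpha\big(F(u_{i_0+1})-F(u_{i_0})\big).\tag{7}$$

Both maps are continuous. They cost $i_0+2$ evaluations and projections. As in [1], the purpose is to approximate the resolvent of $T$.

LEMMA 1. *For every $x\in\mathbb R^n$,*
$$d(x)/\alpha\in T(u(x)),\qquad |x-u(x)|\le2|d(x)|,\qquad\langle d(x),G(x)\rangle\ge\kappa|d(x)|^2 .$$

*Proof.* Write $u=u(x)$ and $d=d(x)$. The inclusion follows from $x-\alpha F(u_{i_0})-u\in N_\Omega(u)$.

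The map $w\mapsto\pi(x-\alpha F(w))$ contracts $\Omega$ with factor $\alpha L$. Let $y$ be its fixed point and $\Delta=|x-y|$. Then $|u_i-y|\le(\alpha L)^i\Delta$. For $z=x-u-d$ we get
$$|z|\le|u_{i_0+1}-u_{i_0}|\le\kappa\Delta/4,\qquad |d|\ge\Delta-|u-y|-|z|\ge\Delta/2 .$$
Hence $|z|\le\kappa|d|/2$, which gives the second assertion. By (4) and (6),
$$\begin{aligned}\langle d,G(x)\rangle&=\langle d,G(u)\rangle+\langle d,G(u+d)-G(u)\rangle+\langle d,G(x)-G(u+d)\rangle\\&\ge(\mu-\rho/\alpha)|d|^2-2|d||z|\ge\kappa|d|^2.\qquad\square\end{aligned}$$

DEFINITION 2. *A unit vector $e$ is an $R$-direction at $x$ if $\langle e,G(x)\rangle\ge R$.*

By Lemma 1, the prediction step gives either a point with small residual or an $R$-direction. However, $R$ is only of the order of the residual. We next show how to increase it.

## 4. Amplification of directions

We use the following fact twice. Suppose that a closed convex set contains $b^*=G(x)/R$ and misses the closed unit ball. Let $\bar b$ be its point of least norm. Then $\langle\bar b,b^*\rangle\ge|\bar b|^2$ and $|\bar b|>1$, so

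$$\bar b/|\bar b|\ \text{ is an $R$-direction at }x.\tag{8}$$

The first amplification gains a constant factor. Its proof is the perceptron argument [14].

LEMMA 2. *Let $R>0$ and $r=(1+\theta)R/2$. An $R$-direction at $x$ can be computed from arbitrary $r$-directions at $P=\lfloor4/\mu^2\rfloor+1$ adaptively chosen points within distance $R$ of $x$.*

*Proof.* Put $\delta=\mu/2$ and $b_0=0$. For $0\le i<P$, obtain an $r$-direction $e_i$ at $x-Rb_i$. Let $b_{i+1}$ be the projection of $b_i+\delta e_i$ onto the unit ball. Since
$$|G(x-Rb_i)-R(b^*-b_i)|\le\theta R,$$
the vector $b^*$ lies in the polyhedron
$$\{b\mid\langle e_i,b-b_i\rangle\ge\delta,\ 0\le i<P\}.$$
If a point $b$ of this polyhedron had $|b|\le1$, then $|b_{i+1}-b|^2\le|b_i-b|^2-\delta^2$ for all $i<P$. This gives $P\delta^2\le1$, which is false. Now apply (8). $\square$

The second amplification gains much more at small scales. We apply the centre-of-gravity method [12, 13] to affine models of $\varphi$. As in [9, 18], we query the fixed point of the current model. We need Grünbaum's theorem [10]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

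LEMMA 3. *Let $R>0$, $s\ge1$, $r=R/s$ and $HR^\nu\le\mu^2/(32s)$. An $R$-direction at $x$ can be computed from arbitrary $r$-directions at*
$$J(s)=\left\lceil5n^2\ln(30\sqrt n\,s/\mu)\right\rceil$$
*adaptively chosen points within distance $4R/\mu$ of $x$.*

*Proof.* Consider pairs $(A,b)$ of an $n\times n$ matrix and a vector, with the Euclidean norm of all their entries. This space has dimension at most $2n^2$. Put
$$K_0=\{(A,b)\mid\|A\|\le1-\mu/2,\ |b|\le2\}.$$
For $0\le i<J=J(s)$, let $(A_i,b_i)$ be the centroid of $K_i$, and put $h_i=-(I-A_i)^{-1}b_i$. Then $|h_i|\le4/\mu$. Obtain an $r$-direction $e_i$ at $x+Rh_i$, and define
$$f_i(A,b)=\langle e_i,b+(I-A)h_i\rangle,\qquad K_{i+1}=K_i\cap\{f_i\ge0\}.$$
The affine function $f_i$ vanishes at the centroid, and its gradient has norm between $1$ and $5/\mu$. By Grünbaum's theorem,

$$\frac{\operatorname{vol}K_J}{\operatorname{vol}K_0}\le(1-1/\mathrm e)^J<(30\sqrt n\,s/\mu)^{-2n^2}.\tag{9}$$

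Let $A^*=\varphi'(x)$. By (5),
$$\big|G(x+Rh_i)-R\big(b^*+(I-A^*)h_i\big)\big|\le H(4R/\mu)^{1+\nu}\le r/2 .$$
Therefore $f_i(A^*,b^*)\ge1/(2s)$, and $b^*$ belongs to
$$\mathcal B=\{b\mid\text{some }A\text{ with }\|A\|\le\theta\text{ has }f_i(A,b)\ge1/(2s)\text{ for all }i<J\}.$$
This set is convex. It is closed because $A$ ranges over a compact set.

Suppose that $b\in\mathcal B$ and $|b|\le1$, with corresponding matrix $A$. Then $K_J$ contains the ball of radius $\mu/(10s)$ about $(A,b)$. But $K_0$ lies in a ball of radius $3\sqrt n$, which contradicts (9). Hence (8) applies to $\mathcal B$. $\square$

The true pair $(A^*,b^*)$ need not lie in $K_0$. The cuts do not locate it; they certify that $b^*$ is not small.

## 5. Multilevel prediction method

Put $\beta=1+\nu$ and $R_0=D$. Set $R_{j+1}=(1+\theta)R_j/2$ until the first index $j_0$ at which

$$HR_{j_0}^\nu\le\frac{\mu^2}{32n},\qquad R_{j_0}\le\kappa\alpha LD.\tag{10}$$

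For $i\ge0$, continue with $s_i=n^{\beta^i}$ and $R_{j_0+i+1}=R_{j_0+i}/s_i$. Then

$$R_{j_0+i}=R_{j_0}\,n^{-(\beta^i-1)/\nu},\qquad HR_{j_0+i}^\nu\le\frac{\mu^2}{32s_i}.\tag{11}$$

Thus Lemma 2 applies to $(R,r)=(R_j,R_{j+1})$ for $j<j_0$, and Lemma 3 applies for $j\ge j_0$. Also $\sum_jR_j<\infty$.

**Procedure $\operatorname{Dir}(x,j)$.**

1. Compute (7), and append $u(x)$ to the output sequence.
2. If $\kappa|d(x)|\ge R_j$, return $d(x)/|d(x)|$.
3. Otherwise compute and return an $R_j$-direction at $x$, by Lemma 2 if $j<j_0$ and by Lemma 3 if $j\ge j_0$. Obtain each required $R_{j+1}$-direction by calling $\operatorname{Dir}(\cdot,j+1)$.

The method is the single call $\operatorname{Dir}(v^0,0)$. It does not use a target accuracy.

THEOREM 1. *Under* (A)*, the output sequence is infinite, lies in $\Omega$, and converges to a solution of* (1).

*Proof.* If $\operatorname{Dir}(x,j)$ returns, its value is an $R_j$-direction at $x$. This follows from Lemmas 1–3 by induction on the height of its finite tree of calls. Since $|G(v^0)|<R_0$, the initial call never returns.

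A call that never returns reaches step 3. It makes finitely many direct subcalls, so its last subcall never returns either. We obtain a chain of non-returning calls $\operatorname{Dir}(x_j,j)$, $j\ge0$, with

$$|d(x_j)|<R_j/\kappa.\tag{12}$$

Every call started after $\operatorname{Dir}(x_j,j)$ is its descendant. Its argument therefore lies within $(4/\mu)\sum_{i\ge j}R_i$ of $x_j$. These radii tend to zero. Hence the arguments of all calls, in order of execution, converge to a point $\bar v$.

By (12) and continuity, $d(\bar v)=0$. Lemma 1 gives $u(\bar v)=\bar v$ and $0\in T(\bar v)$. The outputs lie in $\Omega$ by (7), and they converge to $\bar v$ by continuity of $u$. $\square$

The limit need not be the fixed point of $\varphi$. Unlike [3], we do not assert that the distance to the limit decreases monotonically.

## 6. Estimate of the number of evaluations

THEOREM 2. *Assume* (A)*, let $0<\varepsilon<LD$, and put*
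$$t=\log_n(LD/\varepsilon),\qquad k=\lceil\log_{1+\nu}(1+\nu t)\rceil .$$
*The method produces an output $u(x)$ with $|d(x)|/\alpha\le\varepsilon$, and hence an $\varepsilon$-solution, within*

$$n^C\left(Cn^2\ln n\,\sqrt{1+\nu t}\right)^k\tag{13}$$

*evaluations of $F$ and projections. The constant $C$ depends only on $\theta$, $\nu$, $\rho L$, $\alpha L$ and $HD^\nu$.*

*Proof.* Put $j^*=j_0+k$. By (10) and (11),
$$R_{j^*}\le\kappa\alpha LD\,n^{-t}=\kappa\alpha\varepsilon.$$
A call of depth $j^*$ that reaches step 3 thus has $|d(x)|/\alpha<\varepsilon$. Such a call exists by the proof of Theorem 1.

Up to the first such call, no call has depth greater than $j^*$. The branching bounds $P$ and $J(s_i)$ are at least two, so the number of calls is at most
$$2P^{j_0}\prod_{i=0}^{k-1}J(s_i).$$
By (10), $j_0=O(\ln n)$. Also $J(s_i)=O(n^2\beta^i\ln n)$. Finally, $\beta^{k-1}<1+\nu t$ gives
$$\prod_{i=0}^{k-1}\beta^i=(\beta^{k-1})^{k/2}\le(1+\nu t)^{k/2}.$$
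Each call costs $i_0+2$ evaluations and projections, and (13) follows. $\square$

For fixed constants and $t\to\infty$, the bound (13) is

$$(n^2\sqrt t)^{(1+o(1))\log_{1+\nu}t},\tag{14}$$

uniformly in $n\ge2$. In fixed dimension it grows more slowly than every positive power of $1/\varepsilon$. No sharpness condition is needed for this.

## 7. Lower bound

Fix $0<\theta<1$, $H>0$ and $0<\nu\le1$. Consider all problems with $\Omega=\mathbb R^n$ and $\Phi(v,w)=\langle F(v),w\rangle$ that satisfy (A) with these constants and with $L=D=1$, $v^0=0$, $\rho=0$.

Let $\mathcal N(n,\varepsilon)$ be the least number of evaluations of $F$ with which a randomized algorithm finds an $\varepsilon$-solution of each such problem with probability at least $1/2$. Its other computations are unrestricted.

THEOREM 3. *Let $\varepsilon=n^{-t}$. As $t\to\infty$, uniformly in $n\ge(\ln t)^4$,*

$$(n\sqrt t)^{(1-o(1))\log_{1+\nu}t}\le\mathcal N(n,\varepsilon)\le(n^2\sqrt t)^{(1+o(1))\log_{1+\nu}t}.\tag{15}$$

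We hide random vectors that can be discovered only one at a time. This is a standard device in oracle lower bounds; see [5]. The new element is their arrangement on many scales. To learn a vector at one scale, an algorithm must solve a whole problem at the next smaller scale. Using that vector then switches the smaller problem to an independent one.

*Proof.* The upper bound is (14). For the lower bound, assume that $t$, and hence $n$, is large. Implied constants may depend on $\nu$.

**Step 1. The tree.** With $\beta=1+\nu$, now put
$$k=\left\lfloor\log_\beta\frac t{(\ln t)^2}\right\rfloor,\quad p=\lceil2k\log_2(2nt)\rceil+2,\quad m=\left\lfloor\frac n{kp}\right\rfloor,\quad\lambda_j=\lceil\beta^j\rceil\quad(1\le j\le k).$$
We have $kp=O((\ln t)^2\ln(nt))=O(n^{3/4})$. Thus $m\ge1$ and $\ln m\ge\ln n-O(\ln\ln(nt))$. Also $\lambda_j\le2\beta^j\le t$.

Choose disjoint coordinate blocks $x_{j,i}\in\mathbb R^p$ of $x\in\mathbb R^n$, for $1\le j\le k$ and $1\le i\le m$.

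Take a rooted tree of depth $k$. Each node of depth $j-1$ has children labelled $(i,l)$, where $1\le i\le m$ and $1\le l\le\lambda_j$, ordered lexicographically. The number $Q$ of non-root nodes satisfies $m^k\beta^{k^2/2}\le Q\le(2nt)^k$. Consequently

$$Q^22^{-p}\le\tfrac14,\qquad \ln Q\ge(1-o(1))\log_\beta t\cdot\ln(n\sqrt t).\tag{16}$$

It suffices to prove $\mathcal N(n,\varepsilon)\ge Q$.

Define scales by
$$\sigma_0=1,\qquad a_j=(nt)^{-4}\sigma_{j-1}^\beta,\qquad\sigma_j=25^{-\lambda_j}a_j .$$
Solving the recurrence gives

$$\ln\frac1{\sigma_k}=\sum_{j=1}^k\beta^{k-j}\big(4\ln(nt)+\lambda_j\ln25\big)\le\beta^k\Big(\frac4\nu\ln(nt)+7k\Big)=o(t\ln n).\tag{17}$$

For a node $\tau$ of depth $j$ with label $(i,l)$, put $x_\tau=x_{j,i}$ and $r_\tau=25^{-l}a_j$. Let $\zeta_\tau$ be uniform in the ball of radius $6r_\tau$ about $0$ in $\mathbb R^p$, independently for different nodes.

Let $c_\tau$ be the sum of these random vectors over the children $(i,1),\dots,(i,l)$ of the parent of $\tau$. Let $c_\tau^*$ be the same sum continued to $(i,\lambda_j)$. Geometric series give

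$$|c_\tau^*-c_\tau|\le r_\tau/4,\qquad|c_\tau^*|\le a_j/4.\tag{18}$$

**Step 2. The contraction.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $\chi_\tau(x)=\psi(|x_\tau-c_\tau|^2/r_\tau^2)$. Give the root the weight $\Lambda=1$, and for a child $\tau$ of $\omega$ define
$$\Lambda_\tau=\Lambda_\omega\,(1-\chi_\tau)\prod_{\tau'\text{ an earlier sibling of }\tau}\chi_{\tau'} .$$
At each depth the weights are nonnegative and their sum is at most one.

For $\omega$ of depth $j-1$, let $g_\omega\in\mathbb R^n$ have block $(j,i)$ equal to $c_\tau^*$, where $\tau$ is any child of $\omega$ with first label $i$. Its other coordinates are zero. By (18), $|g_\omega|\le\sqrt n\,a_j$. Define
$$\varphi=\sum_{j=1}^k\varphi_j,\qquad\varphi_j(x)=\sum_{\operatorname{depth}\omega=j-1}\Lambda_\omega(x)\,g_\omega .$$

Say that a finite family of functions $(f_a)$ has *rate* $\gamma$ if $\sum_a|\partial_h^qf_a(x)|\le\gamma^q$ for all $x$, all unit vectors $h$ and $q=0,1,2$. Suppose that each $f_a$ is replaced by its products with the members of a family of rate $\gamma'$, which may depend on $a$. By the Leibniz formula, the new family has rate $\gamma+\gamma'$.

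The one-member family $(1)$ has every rate. The pair $(\chi_\tau,1-\chi_\tau)$ has rate $C_1/r_\tau$, with an absolute constant $C_1\ge1$. The weights of depth $j-1$ are among the functions obtained from $(1)$ by $m(\lambda_1+\dots+\lambda_{j-1})\le nt$ rounds of such replacements, all with $r_\tau\ge\sigma_{j-1}$. They therefore have rate $C_1nt/\sigma_{j-1}$. For large $n$,
$$|\partial_h^q\varphi_j|\le\sqrt n\,a_j\Big(\frac{C_1nt}{\sigma_{j-1}}\Big)^q\le t^{-2}\sigma_{j-1}^{1+\nu-q},\qquad q=0,1,2 .$$
Polarization gives the same bound for mixed second derivatives. Hence
$$\|\varphi_j'(x)-\varphi_j'(y)\|\le t^{-2}\min\{2\sigma_{j-1}^\nu,\ \sigma_{j-1}^{\nu-1}|x-y|\}\le2t^{-2}|x-y|^\nu .$$
Sum over $j$ and use $2k\le t$. Then $|\varphi|$, $\|\varphi'\|$ and the Hölder constant of $\varphi'$ are all at most $1/t$. For large $t$, this gives the contraction constant $\theta$, condition (5), and $|\varphi(0)|<1$.

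**Step 3. A field of directions.** Given $x$, call a non-root node $\tau$

- *matched* if $|x_\tau-c_\tau|\le r_\tau$;
- *near* if $r_\tau<|x_\tau-c_\tau|<2r_\tau$;
- *far* if $|x_\tau-c_\tau|\ge2r_\tau$.

Select one node by the following walk from the root. If the current node has no unmatched child, in particular if it is a leaf, select it. Otherwise take its first unmatched child. Select that child if it is near, and move to it if it is far.

For $|x|\ge1$, put $E(x)=x/|x|$. For $|x|<1$, put $E(x)=0$ if the root is selected. If another node $\tau$ is selected, let $E(x)$ equal $(x_\tau-c_\tau)/|x_\tau-c_\tau|$ in the block of $\tau$ and zero elsewhere. A selected non-root node is unmatched, so this is well defined. The field $E$ is Borel measurable.

With $G(x)=x-\varphi(x)$, we claim that

$$E(x)\ne0\quad\Longrightarrow\quad\langle E(x),G(x)\rangle\ge\sigma_k/2.\tag{19}$$

For $|x|\ge1$ this follows from $|\varphi|\le1/t$. Otherwise let $\tau$ be the selected node. Every node visited by the walk has weight one at $x$. In particular the parent of $\tau$ has weight one, and all other weights at the parent's depth vanish. In the block of $\tau$, the vector $G(x)$ therefore equals $x_\tau-c_\tau^*$. By (18),
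$$\langle E(x),G(x)\rangle\ge|x_\tau-c_\tau|-r_\tau/4\ge3r_\tau/4\ge\sigma_k/2 .$$

**Step 4. The operator.** Put $\delta=\sigma_k/8$. Let $\bar E(x)$ be the average of $E$ over the ball $B(x,\delta)$, and define
$$F(x)=\frac\delta{2n}\bar E(x).$$
For $|x-y|\le\delta$, the symmetric difference of the two balls has relative volume at most $2(1-(1-|x-y|/\delta)^n)\le2n|x-y|/\delta$. Hence $F$ is $1$-Lipschitz.

If $y\in B(x,\delta)$ and $E(y)\ne0$, then (6) and (19) give $\langle E(y),G(x)\rangle\ge\sigma_k/4$. Thus $\langle F(x),G(x)\rangle\ge0$ everywhere. Every realization of $F$ belongs to the class under consideration.

Suppose that $E$ has no zero in $B(x,\delta)$. If $|x|\le2$, then $|G(x)|\le3$, so $|\bar E(x)|\ge\sigma_k/12$. If $|x|>2$, then $E(y)=y/|y|$ on the ball, and $|\bar E(x)|\ge1/2$. In both cases, (17) gives

$$|F(x)|\ge\frac{\sigma_k^2}{192n}>n^{-t}=\varepsilon.\tag{20}$$

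**Step 5. One new vector per query.** Number the nodes $1,\dots,Q+1$ in post-order: first the subtrees of the children, in order, and then the node itself. The root has number $Q+1$. Index the vectors $\zeta$ by these numbers. The centre $c_\tau$ of node number $b$ depends only on $\zeta_1,\dots,\zeta_b$.

Fix $1\le b\le Q$. Modify the walk by declaring every non-root node with number at least $b$ to be far. Matched and near nodes now have numbers less than $b$. The selected node has number at most $b$, as the following three cases show.

- A near node has number less than $b$.
- A non-leaf whose children are all matched immediately follows its last child, which is matched.
- Suppose the walk moves to a leaf. If no node on its path has an earlier sibling, the leaf has number $1$. Otherwise take the deepest node on the path that has one. The leaf immediately follows the preceding sibling of that node, and this sibling is matched.

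Define $E_b$ and $F_b$ from the modified walk as in Steps 3 and 4, with $0/|0|=0$. They depend only on $\zeta_1,\dots,\zeta_b$.

Say that $x$ *hits* $\tau$ if $|x_\tau-c_\tau|<3r_\tau$. Suppose that $x$ hits none of the nodes $b,\dots,Q$. Since $\delta\le r_\tau$, these nodes are far throughout $B(x,\delta)$. The two walks agree there and do not select the root. By (20),

$$F(x)=F_b(x),\qquad|F(x)|>\varepsilon.\tag{21}$$

Take an algorithm that makes fewer than $Q$ evaluations. By padding, assume it queries $x^1,\dots,x^{Q-1}$ and outputs $x^Q$. Simulate it, answering query number $b$ with $F_b$. In this simulation, $x^b$ depends only on the random seed and on $\zeta_1,\dots,\zeta_{b-1}$.

Let $\tau$ have number at least $b$. Condition on the seed and on all the vectors except $\zeta_\tau$. Then $x^b$ is fixed, and $c_\tau$ is uniform in a ball of radius $6r_\tau$. So $x^b$ hits $\tau$ with probability at most $2^{-p}$.

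By (16), with probability at least $3/4$ no such hit occurs for any $b$. In that event, (21) shows by induction that the simulated and true runs coincide, and that $|F(x^Q)|>\varepsilon$. Hence there is a realization of $F$ on which the algorithm succeeds with probability at most $1/4$. Therefore $\mathcal N(n,\varepsilon)\ge Q$. $\square$

COROLLARY. *For the class of this section, $\mathcal N(n,\varepsilon)$ is not bounded by any polynomial in $n$ and $\ln(1/\varepsilon)$. If $\varepsilon=n^{-t}$, $t\to\infty$ and $(\ln t)^4\le n\le t^{o(1)}$, then*
$$\ln\mathcal N(n,\varepsilon)=(1+o(1))\,\frac{(\ln\ln(1/\varepsilon))^2}{2\ln(1+\nu)} .$$

*Proof.* Take $t=n$ in (15). Then $\ln(1/\varepsilon)=n\ln n$, while $\ln\mathcal N$ is of order $(\ln n)^2$. In the second regime, $\ln n=o(\ln t)$ and $\ln t\sim\ln\ln(1/\varepsilon)$. The logarithms of both bounds in (15) then have the stated asymptotics. $\square$

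## 8. Conclusion

An equilibrium can still be computed when the Minty point is replaced by an unknown smooth contraction, as in (A). This class contains the problems of [3, Theorem 2] and the weak Minty problems (1) with $\rho L<1$. It also contains problems whose only equilibrium repels method (2).

For fixed positive $\theta$ and $H$, the oracle complexity is quasi-polynomial in $n$ and $\ln(1/\varepsilon)$, and no polynomial bound holds. On the subclass (3), the polynomial bound of [2] remains better than ours.

The multilevel method attains the leading term of the logarithm of the complexity in the range of the Corollary. In the rest of the range of Theorem 3, a factor of at most $2+o(1)$ remains between the logarithms of the two bounds. We have not closed this gap, and we have not determined the complexity in fixed dimension.

## References

[1] Alacaoglu, A., Kim, D. and Wright, S.J. (2024), Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071.

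[2] Anagnostides, I., Farina, G., Sandholm, T. and Zhang, B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] Antipin, A. (2002), Gradient approach of computing fixed points of equilibrium problems, *Journal of Global Optimization* 24: 285–309.

[4] Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y. and Zheng, W. (2025), Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games, arXiv:2511.01852.

[5] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020), Lower bounds for finding stationary points I, *Mathematical Programming* 184: 71–120.

[6] Dagan, Y., Daskalakis, C., Fishelson, M. and Golowich, N. (2024), From external to swap regret 2.0: an efficient reduction for large action spaces, *Proceedings of STOC*. (This paper and [15] nest learners on several time scales, an idea related to the recursion of Section 5.)

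[7] Dang, C.D. and Lan, G. (2015), On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Computational Optimization and Applications* 60: 277–310.

[8] Diakonikolas, J., Daskalakis, C. and Jordan, M.I. (2021), Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proceedings of AISTATS*.

[9] Gordon, G.J., Greenwald, A. and Marks, C. (2008), No-regret learning in convex games, *Proceedings of ICML*.

[10] Grünbaum, B. (1960), Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics* 10: 1257–1261.

[11] Korpelevich, G.M. (1976), The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12: 747–756.

[12] Levin, A.Yu. (1965), On an algorithm for the minimization of convex functions, *Soviet Mathematics Doklady* 6: 286–290.

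[13] Newman, D.J. (1965), Location of the maximum on unimodal surfaces, *Journal of the ACM* 12: 395–398.

[14] Novikoff, A.B.J. (1962), On convergence proofs on perceptrons, *Proceedings of the Symposium on the Mathematical Theory of Automata* 12: 615–622.

[15] Peng, B. and Rubinstein, A. (2024), Fast swap regret minimization and applications to approximate correlated equilibria, *Proceedings of STOC*.

[16] Soleymani, A., Farina, G. and Jaillet, P. (2026), Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[17] Ye, M. and He, Y. (2015), A double projection method for solving variational inequalities without monotonicity, *Computational Optimization and Applications* 60: 141–150.

[18] Zhang, B.H., Anagnostides, I., Tewolde, E., Berker, R.E., Farina, G., Conitzer, V. and Sandholm, T. (2025), Expected variational inequalities, *Proceedings of ICML*.
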